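# A SHORT PROOF OF KARUSH'S MULTIPLIER RULE FOR INEQUALITIES HAVING PROPERTY Q

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

1. Introduction
2. A preliminary theorem on linear inequalities
3. The necessary condition on the first derivatives

List of references

## 1. Introduction

Let $f(x)=f(x_1,\ldots,x_n)$ have a relative minimum at $x^0$ among the points satisfying

$$g_\alpha(x)\ge 0\qquad(\alpha=1,\ldots,m).\tag{1}$$

The main theorem of Karush's dissertation [9, Theorem 3:2], found again by Kuhn and Tucker [10], gives multipliers $\chi_\alpha\le0$ for which $f+\sum\chi_\alpha g_\alpha$ is stationary at $x^0$. Its hypothesis, called property Q, is that every direction allowed by the linearized inequalities is tangent to an arc satisfying (1). The purpose of this paper is to simplify the proof of that theorem.

As in [9], we suppose that every $g_\alpha$ vanishes at $x^0$. The functions need only be differentiable at that point, and nothing is assumed about $m$, $n$ or the rank of the gradients. Section 2 treats linear inequalities, and Section 3 deduces the theorem. Besides the chain rule we borrow just one fact, which concerns equations only.

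**LEMMA 1:1.** *A square matrix $M$ for which $Mt=0$ implies $t=0$ has an inverse.*

For linear functions Karush's theorem is the lemma of Farkas [7]. Any proof at full strength therefore proves that lemma, and this is where the work lies. Karush does it by eliminating variables in an induction on $n$. The principal short proofs known to us are of four kinds.

- *Nearest point.* One proves that a finitely generated cone is closed, and then minimizes a distance to it. See Kager [8].
- *Algorithm.* One describes an iteration and proves that it terminates. See Dax [5] and Avis and Kaluzny [1].
- *Induction on $m$.* Bartl [2] distinguishes whether the last inequality is needed. If it is, he projects all the forms, verifies the hypothesis for the new system, applies the induction, and recovers the last multiplier and its sign. This is the shortest earlier proof we know, and it is the one formalized in [6].
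- *Minimal subsystem.* Conforti, Di Summa and Zambelli [4] take a minimal inconsistent system and show by induction that its inequalities can be replaced, one at a time, by equations. See the exposition by von Stengel [12, Section 10].

Our proof is closest to the last. It too begins with a minimal subsystem, but a single estimate then shows that the remaining forms are linearly independent, and for independent forms the multipliers can be written down. There is no induction, iteration or compactness argument, and no form is ever projected or altered. This is the sense in which the proof is simpler. Against Bartl's proof, which can be compressed to a similar length and does not use Lemma 1:1, the gain is in structure rather than in number of lines.

The ingredients are old. Minimal inconsistent systems go back to Carver [3]. Choosing one point for each omitted condition and using a linear relation among these points is Radon's method for Helly's theorem [11]. Taking absolute values in a null vector is familiar from the theory of matrices with dominant diagonal [13]. We have not found them combined in this way in an earlier proof of Farkas's lemma, and only this combination is offered as new.

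## 2. A preliminary theorem on linear inequalities

Let $L_1,\ldots,L_m$ and $\Phi$ be real linear forms in $u=(u_1,\ldots,u_n)$.

**THEOREM 2:1.** *Suppose that $\Phi(u)\ge0$ for every solution of*

$$L_\alpha(u)\ge0\qquad(\alpha=1,\ldots,m).\tag{2}$$

*Then $\Phi=\sum C_\alpha L_\alpha$ for some constants $C_\alpha\ge0$ such that the forms $L_\alpha$ with $C_\alpha\ne0$ are linearly independent.*

*Proof.* Pass to a smallest subsystem, possibly empty, for which the hypothesis holds, and give the omitted forms the coefficient zero. We may thus suppose that no inequality of (2) can be spared. For each $\beta$ there is then a vector $u^\beta$ with

$$\Phi(u^\beta)<0,\qquad L_\alpha(u^\beta)\ge0\quad(\alpha\ne\beta).\tag{3}$$

The square matrix $\|L_\alpha(u^\beta)\|$ has an inverse. Otherwise some $t\neq0$ satisfies $\sum_\beta t_\beta L_\alpha(u^\beta)=0$ for every $\alpha$. Put

$$w=\sum_\beta|t_\beta|\,u^\beta .$$

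For any given $\alpha$ we may suppose $t_\alpha\ge0$, since $t$ and $-t$ give the same $w$. Then

$$L_\alpha(w)=\sum_\beta|t_\beta|\,L_\alpha(u^\beta)\ \ge\ \sum_\beta t_\beta\,L_\alpha(u^\beta)=0,$$

because the terms with $\beta=\alpha$ agree and the others compare by (3). So $w$ solves (2). But $\Phi(w)<0$ by (3), contrary to hypothesis.

Inverting the matrix, we obtain linear combinations $v^1,\ldots,v^m$ of the vectors $u^\beta$ such that $L_\alpha(v^\beta)$ is $1$ for $\alpha=\beta$ and $0$ otherwise. In particular the forms $L_\alpha$ are independent. Each $v^\beta$ solves (2), so $C_\beta=\Phi(v^\beta)\ge0$. For any $u$, all the forms $L_\alpha$ vanish at

$$z=u-\sum_\beta L_\beta(u)\,v^\beta .$$

Hence both $z$ and $-z$ solve (2), and $\Phi(z)=0$. This says that $\Phi(u)=\sum_\beta C_\beta L_\beta(u)$. ∎

The empty subsystem needs no separate treatment: in that case $z=u$, and the last step gives $\Phi=0$.

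## 3. The necessary condition on the first derivatives

Throughout this section $f$ and the $g_\alpha$ are defined near $x^0$ and differentiable at $x^0$, and $g_\alpha(x^0)=0$. A minimum means a relative minimum subject to (1). We write

$$L_\alpha(u)=\sum_i g_{\alpha x_i}(x^0)\,u_i,\qquad \Phi(u)=\sum_i f_{x_i}(x^0)\,u_i .$$

A nonzero solution $\lambda$ of (2) is an *admissible direction*. The side conditions have *property Q* if for every such $\lambda$ there is an arc $x(s)$, defined for $0\le s\le s_0$ with $s_0>0$, which satisfies (1) and has $x(0)=x^0$ and $x'(0)=\lambda$. Only the right derivative of the arc at $s=0$ is required.

Karush's continuously differentiable functions and regular arcs meet these requirements, so the next theorem contains his Theorem 3:2. The reductions to linear inequalities in this section are his.

**THEOREM 3:1.** *If property Q holds and $f(x^0)$ is a minimum, there are multipliers $\chi_\alpha\le0$ for which every first derivative of*

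$$F=f+\sum_\alpha\chi_\alpha g_\alpha$$

*is zero at $x^0$. They can be chosen so that the gradients at $x^0$ of those $g_\alpha$ with $\chi_\alpha\neq0$ are linearly independent.*

*Proof.* Let $\lambda$ be an admissible direction and $x(s)$ its arc. For small $s>0$,

$$0\le f(x(s))-f(x^0)=s\,\Phi(\lambda)+o(s),$$

so $\Phi(\lambda)\ge0$. Since also $\Phi(0)=0$, Theorem 2:1 applies, and we take $\chi_\alpha=-C_\alpha$. ∎

This completes the proof of the main theorem. Inequalities are deleted only from the linear system (2), after property Q has been used, so nothing is required of any subsystem of (1).

Karush's alternative hypothesis [9, Theorem 3:3] leads to the same conclusion.

**THEOREM 3:2.** *In Theorem 3:1, property Q may be replaced by the existence of a vector $\bar\lambda$ with $L_\alpha(\bar\lambda)>0$ for every $\alpha$.*

*Proof.* Let $u$ solve (2), and put $\lambda=u+\varepsilon\bar\lambda$ with $\varepsilon>0$. Then $g_\alpha(x^0+s\lambda)=sL_\alpha(\lambda)+o(s)>0$ for every $\alpha$ and all small $s>0$. As before, $\Phi(\lambda)\ge0$. Letting $\varepsilon\to0$ gives $\Phi(u)\ge0$, and Theorem 2:1 applies. ∎

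Under this second hypothesis Karush obtains the following statement for ranks one and two [9, Section 5]. For general rank it is usually derived by a further appeal to Carathéodory's theorem on cones. Here it is a by-product of the proof.

**COROLLARY.** *Under the hypotheses of Theorem 3:1 or of Theorem 3:2, let $\|g_{\alpha x_i}(x^0)\|$ have rank $r$. Then there are $r$ independent rows such that the unique multipliers which vanish off these rows and make $F$ stationary at $x^0$ are all non-positive.*

*Proof.* Extend the independent rows with $\chi_\alpha\ne0$ to $r$ independent rows. The added rows have multiplier zero, and uniqueness follows from independence. ∎

We illustrate the construction on the side conditions with which Karush closes his Section 3:

$$g_1=x^2+y^2-2y,\qquad g_2=4y-x^2-y^2,\qquad g_3=x+y^2 .$$

At the origin $L_1=-2u_2$, $L_2=4u_2$ and $L_3=u_1$. These forms are dependent, and no vector $\bar\lambda$ as in Theorem 3:2 exists. The admissible directions are $(a,0)$ with $a>0$, and the arcs $(as,\,a^2s^2/3)$ for small $s$ show that property Q holds.

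Near the origin the side conditions force $0\le y\le x^2$ and $x\ge0$, so $f=x-y$ has a minimum there. The smallest subsystem implying $\Phi=u_1-u_2\ge0$ consists of $L_1\ge0$ and $L_3\ge0$. Its forms are independent, with $v^1=(0,-\tfrac12)$ and $v^3=(1,0)$. Evaluating $\Phi$ at these two vectors gives $F=f-\tfrac12g_1-g_3$.

## LIST OF REFERENCES

1. Avis, D., and Kaluzny, B., Solving inequalities and proving Farkas's lemma made easy, *American Mathematical Monthly*, vol. 111 (2004), pp. 152–157.
2. Bartl, D., A very short algebraic proof of the Farkas Lemma, *Mathematical Methods of Operations Research*, vol. 75 (2012), pp. 101–104.
3. Carver, W. B., Systems of linear inequalities, *Annals of Mathematics*, vol. 23 (1922), pp. 212–220.
4. Conforti, M., Di Summa, M., and Zambelli, G., Minimally infeasible set-partitioning problems with balanced constraints, *Mathematics of Operations Research*, vol. 32 (2007), pp. 497–507.
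5. Dax, A., An elementary proof of Farkas' lemma, *SIAM Review*, vol. 39 (1997), pp. 503–507.
6. Dvorak, M., and Kolmogorov, V., Duality theory in linear optimization and its extensions: formally verified, arXiv:2409.08119.
7. Farkas, J., Theorie der einfachen Ungleichungen, *Journal für die reine und angewandte Mathematik*, vol. 124 (1902), pp. 1–27.
8. Kager, W., A short simple proof of closedness of convex cones and Farkas' lemma, arXiv:2208.11678.
9. Karush, W., *Minima of Functions of Several Variables with Inequalities as Side Conditions*, Master's dissertation, University of Chicago, 1939.
10. Kuhn, H. W., and Tucker, A. W., Nonlinear programming, *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (1951), pp. 481–492.
11. Radon, J., Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten, *Mathematische Annalen*, vol. 83 (1921), pp. 113–115.
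12. von Stengel, B., Zero-sum games and linear programming duality, arXiv:2205.11196.
13. Taussky, O., A recurring theorem on determinants, *American Mathematical Monthly*, vol. 56 (1949), pp. 672–676.
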